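# Exact limits on recovering tree structured Gaussian graphical models under correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a Gaussian vector whose graphical model is a tree, and observe its covariance after unknown noise has been added. Katiyar, Hoffmann and Caramanis showed that independent noise hides only the difference between a leaf and its neighbor. How much survives when the noise is correlated?

If each noise coordinate is correlated with at most $k$ others, we prove that the identifiable information is exactly the set of splits of the tree with more than $4k$ nodes on both sides. If the noise may be correlated along the edges of the tree, the case those authors left open, then no nonconstant function of the tree is identifiable. Even so, every split can be certified from the data unless one of its sides is a spider with legs of length at most two, and this list of exceptions is sharp. If the noise is known to strengthen correlations, the two models have exact thresholds $2k$ and $2$. Polynomial time algorithms attain all four guarantees.

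## 1 Introduction

The covariance matrix of a Gaussian tree model has about $n^2/2$ distinct entries but only $2n-1$ parameters. Katiyar, Hoffmann and Caramanis [1] used this redundancy to remove unknown independent noise, which corrupts only the diagonal.

Their result can be stated in terms of *splits*, the partitions of the nodes obtained by deleting one edge. Let $\Pi_m(T)$ be the set of splits of $T$ with more than $m$ nodes on both sides. Under independent noise, $\Pi_1(T)$ can be recovered and nothing more. Knowing $\Pi_1(T)$ is the same as knowing $T$ up to exchanges of leaves with their neighbors.

Measurement errors are often correlated, for instance between sensors that share hardware, and the affected pairs are rarely known. The authors of [1] observed that Janzamin and Anandkumar [2] treat a complementary problem, in which entries on edges are corrupted and the diagonal is not. They asked whether the two results can be merged. We answer this question for trees. We also solve the version in which the corrupted entries are sparse but placed arbitrarily.

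**Contributions of this paper.** We determine exactly what is identifiable in four noise models. Noise is called *reinforcing* if each of its covariances is zero or has the sign of the true covariance.

| Noise covariance | No side information | Known to be reinforcing |
|---|---|---|
| Diagonal [1] | $\Pi_1$ | $\Pi_1$ |
| At most $k\ge1$ off-diagonal entries per row | $\Pi_{4k}$ | $\Pi_{2k}$ |
| Diagonal and edges of the tree | nothing | $\Pi_2$ |

- **Sparse noise (Theorems 1, 2).** For every tree and all parameter values, any split with a side of $2$ to $4k$ nodes can be destroyed. No split with two larger sides can.
- **Edge noise (Theorems 3, 4).** No equivalence class like that of [1] exists, except the class of all trees. A one-sided guarantee remains, and we find the exact list of shapes that escape it.
- **Side information (Theorems 5, 6).** Under the sign condition of [2], the two results do merge. The ambiguity grows only from leaves to branches of two nodes.
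- **Computation (Theorems 7, 8).** All these splits can be found in polynomial time. In contrast, deciding whether a matrix is a tree covariance plus $k$-sparse noise is NP-hard.

As in [1], the noisy covariance is given exactly. We need no genericity assumption and no bound on degrees or on the size of the noise.

### Related Work

The results of [1] have been extended to other distributions [3], to finite samples [4] and to graphs with cycles [5]. All these papers assume independent noise. We know of no earlier characterization for an unknown tree under correlated noise of unknown support.

The decomposition in [2] applies to general graphs, with a residual that has zero diagonal and is supported on edges. It prescribes the signs of the residual entries. It also requires the corrupted edges to be those where the precision matrix attains a given bound. Our side information is the first of these conditions, and we do not need the second.

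Known patterns of unusable entries have been studied for one-factor models [6] and for tree metrics [7]. Our main tool, the distance from a base point to a path, is standard in the theory of tree metrics that goes back to Buneman [8]. For flat clusterings with at most $k$ errors per node, the problem is NP-hard [9], and the cluster size $4k$ appears in the approximation algorithm of Heidrich, Irmai and Andres [10]. Here the hierarchy and the scale of each variable are also unknown. Our algorithm discards extreme ratios of entries, an idea used in robust rank-one completion [11].

## 2 Problem Statement

Fix a set $V$ of $n\geq3$ nodes. A *tree covariance* on a tree $T$ is a positive definite matrix whose inverse has off-diagonal support exactly the edges of $T$. Correlations multiply along paths, so these are precisely the matrices

$$\Sigma_{xy}=s_xs_y\,e^{-d(x,y)},\tag{1}$$

where the $s_x$ are nonzero reals and $d$ is the path metric of positive edge lengths on $T$.

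We observe $\Sigma^o=\Sigma^*+R^*$. Here $\Sigma^*$ is a tree covariance on the true tree $T^*$, and $R^*$ is positive semidefinite. In a decomposition $\Sigma^o=\Sigma+R$, a pair of distinct nodes $xy$ is *corrupted* if $R_{xy}\neq0$. We consider the following restrictions.

- **$k$-sparse noise:** each node lies in at most $k$ corrupted pairs, where $k\ge1$.
- **Edge noise:** every corrupted pair is an edge of the tree of $\Sigma$.
- **Reinforcing noise**, added to either of these: $R_{xy}\Sigma_{xy}\ge0$ for all $x,y$.

Fix a noise model. A tree is *feasible* for $\Sigma^o$ if it is the tree of some allowed decomposition. Two trees are *confusable* if both are feasible for one matrix. They are *linked* if a chain of confusable pairs joins them.

A function of the tree is *identifiable* if it agrees on confusable trees, that is, if $\Sigma^o$ always determines its value. An identifiable function is a *complete invariant* if every identifiable function can be computed from it. Equivalently, trees with the same value are linked.

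### Notation

A *branch* is one side of a split. Its *root* is the endpoint of the deleted edge inside it, and it *hangs from* the other endpoint. The *hull* of a node set is the smallest subtree containing it. A pair of nodes *passes through* a point $z$ if its path contains $z$, possibly as an endpoint.

A *short spider* is a tree with a node, its center, whose removal leaves components of at most two nodes. A 2-connected graph has at least three nodes.

## 3 Identifiability Results

All our positive results rest on certificates that can be checked on $\Sigma^o$. Fix a partition $A|B$ of $V$ and a vector $c$ with positive entries. For $x\ne y$, put

$$h(x,y)=\log\frac{|\Sigma^o_{xy}|}{c_xc_y},\qquad \log0=-\infty .$$

A pair is *cross* if it has a node on each side, and *inner* otherwise. It is *wrong* if it is cross with $h\neq0$, or inner with $h\le0$.

Suppose $A|B$ is the split of an edge of $T^*$ with midpoint $\mu$. Its *natural vector* is $c_x=|s_x|e^{-d(x,\mu)}$. On uncorrupted pairs this gives

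$$h(x,y)=d(x,\mu)+d(y,\mu)-d(x,y),\tag{2}$$

which is twice the distance from $\mu$ to the path of $xy$. So only corrupted pairs can be wrong. Reinforcing noise can only increase $h$, so under it no inner pair is wrong.

Now let $A|B$ and $c$ be arbitrary. Take any allowed decomposition $\Sigma^o=\Sigma'+R'$, with tree $T'$ and parameters $s',d'$. For a base point $z$ of $T'$, define

$$\psi_x=\log(c_x/|s'_x|)+d'(x,z),\qquad g(x,y)=d'(x,z)+d'(y,z)-d'(x,y).$$

Then $g\ge0$, with equality exactly for pairs through $z$. By (1),

$$h(x,y)+\psi_x+\psi_y=g(x,y)\qquad\text{whenever }R'_{xy}=0.\tag{3}$$

If $R'$ is reinforcing, then also

$$h(x,y)+\psi_x+\psi_y\ge0\qquad\text{for all pairs.}\tag{4}$$

If $A|B$ is not a split of $T'$, the hulls of $A$ and $B$ in $T'$ share a node. We will place $z$ in their intersection and derive a contradiction from (3) and (4).

**Lemma 1.** *Let $\Gamma$ be a 2-connected graph on $W\subseteq V$, and let $z$ be a node in the hull of $W$ in $T'$. Then some edge of $\Gamma$ passes through $z$ and is not an edge of $T'$.*

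*Proof.* Suppose $W\setminus\{z\}$ meets two components of $T'-z$. Since $\Gamma-z$ is connected, one of its edges joins different components. Otherwise $z\in W$, and the rest of $W$ lies in one component. Then $z$ has at least two neighbors in $\Gamma$, and at most one of them is its neighbor in $T'$. ∎

### 3.1 Identifiability Results without Side Information

**Theorem 1** (Sparse Noise: Negative Result). *Consider $k$-sparse noise.*

*(a) Let $\Sigma^*$ be any tree covariance, and let $B$ be any branch with $2\le|B|\le4k$. For some allowed $R^*$, a tree without the split of $B$ is feasible for $\Sigma^*+R^*$.*

*(b) Any two trees with the same $\Pi_{4k}$ are linked.*

*Proof Outline.* We break $B$ into two halves that hang from the same node, changing no off-diagonal entries except those between the halves. The halves must be chosen with care, since a marginal of a tree model need not be a tree model. The changed entries form a bipartite graph of degree at most $2k$, which the two noise matrices share. Appendix A gives the proof.

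**Theorem 2** (Sparse Noise: Positive Result). *Under $k$-sparse noise, every feasible tree $T'$ has $\Pi_{4k}(T')=\Pi_{4k}(T^*)$. Hence $\Pi_{4k}$ is a complete invariant.*

*Proof.* Call $(A|B,c)$ a certificate if $|A|,|B|>4k$ and each node lies in at most $k$ wrong pairs. Every split in $\Pi_{4k}(T^*)$ has one, given by its natural vector. We show that a certified partition is a split of every feasible $T'$. Equality then follows by exchanging $T^*$ and $T'$, and completeness follows from Theorem 1(b).

Suppose instead that a node $z$ lies in both hulls, and use it as the base point. Call a pair *bad* if it is wrong or corrupted by $R'$. Each node lies in at most $2k$ bad pairs.

Let $x$ minimize $\psi$ over $V$. By symmetry, assume $x\in A$. Let $U$ be the set of $y\in B$ for which $xy$ is not bad, so $|U|>2k$. For $y\in U$, equation (3) gives $\psi_x+\psi_y\ge0$. By minimality, $\psi_{y'}+\psi_y\ge0$ for every node $y'$.

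Since $z$ is in the hull of $B$, we can partition $B$ into nonempty sets $B_1,B_2$ such that all pairs between them pass through $z$. Any such pair $yy'$ with $y\in U$ is bad, since otherwise the left side of (3) is positive and the right side is zero.

Say $|B_1|\ge|B_2|$, so $|B_1|>2k$. A node of $U\cap B_2$ would lie in more than $2k$ bad pairs, so $U\subseteq B_1$. But then each node of $B_2$ lies in at least $|U|>2k$ bad pairs, a contradiction. ∎

**Theorem 3** (Edge Noise: Negative Result). *Consider edge noise.*

*(a) Any two trees on $V$ are linked. Hence only constant functions are identifiable.*

*(b) Let $\Sigma^*$ be any tree covariance. Let $B$ be a branch of at least two nodes that forms a short spider, with any root, and hangs from a node of degree two. For some allowed $R^*$, a tree without the split of $B$ is feasible for $\Sigma^*+R^*$.*

*Proof Outline.* The center of an outermost star can be corrupted against all its leaves, so it can be detached from them. Repeating this turns any tree into a star. For (b), we move the node of degree two to the center of the spider. Appendix A gives the proof.

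The chain in (a) can be long, and any single matrix is far less ambiguous.

**Theorem 4** (Edge Noise: Positive Result). *Under edge noise, a split of $T^*$ belongs to every feasible tree if neither of its sides forms a short spider in $T^*$.*

This is consistent with Theorem 3(a), because the same side may form a short spider in another feasible tree. By Theorem 3(b), no short spider with at least two nodes can be dropped from the exceptions. We do not classify, for each surrounding tree, which spider sides are actually lost.

*Proof Outline.* Say that $h$ is *flat* on $W$ if $h(x,y)=\alpha_x+\alpha_y$ for all distinct $x,y\in W$, where $\alpha$ is constant except possibly at one node. Call $(A|B,c)$ a certificate if there are $a_0\in A$ and $b_0\in B$ such that:

- **(C1)** $|A|,|B|\ge6$, and $h=0$ on every cross pair other than $a_0b_0$.
- **(C2)** The graphs $\Gamma_A$ on $A$ and $\Gamma_B$ on $B$, formed by the inner pairs with $h>0$, are 2-connected.
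- **(C3)** $h$ is flat on neither $A\setminus\{a_0\}$ nor $B\setminus\{b_0\}$.

A split as in the theorem satisfies these conditions. Conversely, if a feasible tree lacks a certified split, then either the hulls meet in one node or an edge cuts both sides. Equation (3) rules out the first case directly, and the second after an extremal choice of the edge. Appendix B gives the proof.

### 3.2 Identifiability Results with Side Information

**Theorem 5** (Reinforcing Edge Noise). *Under reinforcing edge noise, $\Pi_2$ is a complete invariant.*

*Proof.* Appendix A shows that trees with the same $\Pi_2$ are linked. For identifiability, call $(A|B,c)$ a certificate if $|A|,|B|\ge3$, no inner pair is wrong, and at most one cross pair is wrong. Natural vectors certify all of $\Pi_2(T^*)$.

Suppose that a node $z$ lies in both hulls in a feasible $T'$. Apply Lemma 1 to the complete graphs on $A$ and $B$. This gives inner pairs $aa'$ and $bb'$ through $z$ that are not edges of $T'$. By (3),

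$$\psi_a+\psi_{a'}+\psi_b+\psi_{b'}<0.$$

One of the matchings $\{ab,a'b'\}$ and $\{ab',a'b\}$ contains no wrong pair. Applying (4) to it shows that the same sum is nonnegative, a contradiction. Thus $\Pi_2(T^*)\subseteq\Pi_2(T')$, and symmetry gives equality. ∎

**Theorem 6** (Reinforcing Sparse Noise). *Under reinforcing $k$-sparse noise, $\Pi_{2k}$ is a complete invariant.*

*Proof.* Appendix A shows that trees with the same $\Pi_{2k}$ are linked. A certificate now requires $|A|,|B|>2k$, no wrong inner pair, and at most $k$ wrong pairs at each node. Natural vectors again supply certificates.

Suppose a feasible $T'$ lacks a certified split. Choose $z,x,B_1,B_2$ as in the proof of Theorem 2, so that $|B_1|>k$. Let $U$ be the set of $y\in B$ with $h(x,y)=0$, so $|U|>k$.

By (4) and minimality, $\psi_y+\psi_{y'}\ge0$ for all $y\in U$ and all $y'$. By (3), $R'$ corrupts every pair between $B_1$ and $B_2$ that meets $U$. Hence $U\subseteq B_1$, and each node of $B_2$ lies in more than $k$ corrupted pairs. This is a contradiction, and symmetry finishes the proof. ∎

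## 4 Examples and Illustrations

Let $X_1,\dots,X_n$ be a standard Gaussian random walk, so that $\Sigma^*_{ij}=\min(i,j)$ and $T^*$ is a path.

### 4.1 Example for Theorems 1 and 2

Take $n=8$ and $k=1$. Keep $X_1,\dots,X_6$. Using fresh independent increments, let $X_7'=X_4+\mathcal N(0,3)$ and $X'_8=X'_7+\mathcal N(0,1)$. In the new tree, $\{5,6\}$ and $\{7,8\}$ both hang from node 4. The two covariances differ only between these sets.

Let $R^*$ and $R'$ be symmetric with diagonal entries 2 and with

$$R^*_{57}=-1,\qquad R^*_{68}=-2,\qquad R'_{58}=1,\qquad R'_{67}=2$$

as their only nonzero entries above the diagonal. Both are positive semidefinite and 1-sparse, and $\Sigma^*+R^*=\Sigma'+R'$. So the middle split is lost. By Theorem 2, this cannot happen for $n=10$.

### 4.2 Example for Theorems 3 and 4

Take $n=10$. Put $X'_5=X_8$, and let $X'_8,X'_9,X'_{10}$ equal $X_8$ plus independent increments. Keep the other variables. The new tree is the path $1,2,3,4,6,7,5$, with leaves $8,9,10$ attached to node 5.

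Off the diagonal, the covariances differ only at $\{5,6\}$ and $\{9,10\}$, which are edges of $T^*$, and at $\{5,j\}$ for $j\ge7$, which are edges of $T'$. So edge noise can destroy the middle split. A path on six nodes is not a short spider, so this cannot happen for $n=12$.

### 4.3 Example for Theorem 5

Take $n=6$. Put $X'_5=X_4$, and let $X'_4,X'_6$ equal $X_4$ plus independent increments. Only one off-diagonal covariance changes: $\Sigma'_{56}=4$, while $\Sigma^*_{56}=5$. This pair is an edge of $T'$, so reinforcing noise on it makes $T'$ imitate the branch $\{5,6\}$.

## 5 Algorithm

**Theorem 7** (Recovery at the Exact Thresholds). *Given $\Sigma^o$ and the noise model, polynomially many operations on real numbers suffice to compute:*

- *$\Pi_{4k}(T^*)$ under $k$-sparse noise, where $O(n^4)$ operations are enough;*
- *$\Pi_{2k}(T^*)$ under reinforcing $k$-sparse noise;*
- *$\Pi_2(T^*)$ under reinforcing edge noise;*
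- *under edge noise, a set of splits of $T^*$ that includes all those in Theorem 4.*

*The bounds do not depend on $k$.*

### 5.1 Listing possible rows: CandidateRows

For a node $u$, let $c^u_x=|\Sigma^*_{xu}|/\sqrt{\Sigma^*_{uu}}$. Appendix C builds a polynomial size list of positive vectors that contains $c^u$ for every endpoint $u$ of an edge whose split we must find. The list may also contain meaningless vectors. Under $k$-sparse noise it has at most $2n$ members.

### 5.2 Complete algorithm: CertifySplits

For each ordered pair $p,q$ of listed vectors:

1. Set $A=\{x:p_x>q_x\}$, $B=V\setminus A$ and $c_x=\sqrt{p_xq_x}$.
2. Output $A|B$ if $(A|B,c)$ is a certificate for the noise model.

Every output is a split of $T^*$, because $T^*$ is feasible. For an edge $uv$, the pair $c^u,c^v$ produces its split and its natural vector, so nothing required is missed. Each certificate can be checked in polynomial time, and in $O(n^2)$ time for sparse noise. This proves Theorem 7.

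### 5.3 A limit on the algorithm

For diagonal noise, the algorithm of [1] describes whole trees. For sparse noise, fitting the parts below the threshold is intractable.

**Theorem 8** (Hardness of Decomposition). *Given $k$ and an integer positive definite matrix $\Sigma^o$, it is NP-hard to decide whether some tree is feasible under $k$-sparse noise.*

The proof is in Appendix D.

## References

1. A. Katiyar, J. Hoffmann and C. Caramanis. Robust estimation of tree structured Gaussian graphical model. arXiv:1901.08770, 2019.
2. M. Janzamin and A. Anandkumar. High-dimensional covariance decomposition into sparse Markov and independence models. *JMLR* 15, 2014.
3. M. Casanellas, M. Garrote-López and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.
4. A. Tandon, A. H. J. Yuan and V. Y. F. Tan. SGA: A robust algorithm for partial recovery of tree-structured graphical models with noisy samples. arXiv:2101.08917, 2021.
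5. A. Zahin, R. Anguluri, L. Sankar, O. Kosut and G. Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.
6. P. Vicard. On the identification of a single-factor model with correlated residuals. *Biometrika* 87, 2000.
7. A. Dress, K. Huber and M. Steel. 'Lassoing' a phylogenetic tree I: Basic properties, shellings, and covers. *J. Math. Biol.* 65, 2012.
8. P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.
9. G. Puleo and O. Milenkovic. Correlation clustering and biclustering with locally bounded errors. *ICML*, 2016.
10. H. Heidrich, J. Irmai and B. Andres. A 4-approximation algorithm for min max correlation clustering. *AISTATS*, 2024.
11. Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. *NeurIPS*, 2020.

## Appendix A: Proofs of the Negative Results

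### A.1 Basic operations

By (1), a tree covariance remains one if we rescale a variable by a nonzero number, delete a leaf, or marginalize a node of degree two. We may also *glue* tree covariances that share a single node $v$ and have the same variance there. The result lives on the union of the trees, and $\Sigma_{xy}=\Sigma_{xv}\Sigma_{vy}/\Sigma_{vv}$ for $x,y$ in different pieces.

If $x$ is a leaf attached to $v$, replace $X_x$ by $(\Sigma_{xv}/\Sigma_{vv})X_v$, and replace $X_v$ by $X_v$ plus an independent increment. This is the *leaf exchange* of [1]. It swaps $x$ and $v$ in the tree and changes only the diagonal of $\Sigma$.

Finally, suppose $\Sigma'-\Sigma=D+E+E'$, with $D$ diagonal and $E,E'$ symmetric with zero diagonal. Then

$$\Sigma+(\lambda I+D+E)=\Sigma'+(\lambda I-E'),\tag{5}$$

and both noise matrices are positive semidefinite for large $\lambda$. So the two trees are confusable whenever $E$ is an allowed off-diagonal part for $\Sigma$, and $-E'$ is one for $\Sigma'$. In particular, a leaf exchange gives confusable trees in all four models.

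### A.2 Breaking a branch

Let $\Sigma$ be a tree covariance, and let $B$ be a branch with root $v$ that hangs from $u$. Call a nonempty set $S\subseteq B$ *realizable* if there is a tree covariance on $S\cup\{u\}$, with $u$ as a leaf, that agrees with $\Sigma$ off the diagonal and at the entry $uu$. The empty set also counts as realizable.

Let $C_1,\dots,C_r$ be the branches inside $B$ that hang from $v$, and suppose each $S_i\subseteq C_i$ is realizable in $C_i$. Then the following sets are realizable in $B$.

1. **The set $\{v\}\cup\bigcup_iS_i$.** Glue the realizations and the edge $uv$ at $v$.
2. **Each single $S_i$.** Glue its realization to $uv$ and marginalize $v$.
3. **The set $\bigcup_iS_i$, if $S_1=\{x\}$.** Glue $uv$ and the realizations of $S_2,\dots,S_r$. Multiply the variable at $v$ by $\Sigma_{xv}/\Sigma_{vv}$ and rename it $x$. Its covariances are correct because $v$ separates $x$ from all the other nodes involved.

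**Lemma 2.** *For each $0\le j\le|B|$, there is a set $S\subseteq B$ of size $j$ such that $S$ and $B\setminus S$ are both realizable.*

*Proof.* We use induction on $|B|$. The case $j=0$ is clear, so by symmetry assume $1\le j\le|B|/2$. We take $S=\bigcup_i S_i$, with the $S_i$ supplied by induction. Then $B\setminus S$ is realizable by rule 1.

If some $|C_i|\ge j$, take $|S_i|=j$ and the others empty, and use rule 2. Otherwise $C_2,\dots,C_r$ together have at least $|B|-1-(j-1)\ge j$ nodes. Take $|S_1|=1$, let the other sizes sum to $j-1$, and use rule 3. ∎

Given a partition of $B$ into nonempty realizable sets $B_1,B_2$, glue their realizations at $u$ to the marginal of $\Sigma$ on $V\setminus B$. We call this *breaking* $B$. In the new tree, $B_1$ and $B_2$ are separate branches hanging from $u$, so the split of $B$ is gone.

The new covariance $\Sigma'$ agrees with $\Sigma$ off the diagonal, except for $x\in B_1$ and $y\in B_2$. There

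$$\Sigma'_{xy}=s_xs_y\,e^{-d(x,u)-d(u,y)},\tag{6}$$

which has the same sign as $\Sigma_{xy}$ and smaller modulus.

**Lemma 3.** *Fix a noise model and $m\ge2$. Suppose that, for every tree and every branch $B$ with $2\le|B|\le m$, the tree is linked to some tree obtained by breaking $B$. Then trees with the same $\Pi_m$ are linked.*

*Proof.* Root the tree at a centroid, so that each branch avoiding the root has at most $n/2$ nodes. Among those branches with at most $m$ nodes, consider the maximal ones. They are disjoint.

Breaking one of them preserves their union, raises their number by one, and leaves $\Pi_m$ and the centroid unchanged. After finitely many steps they are all single leaves. The tree is thus linked to one whose $\Pi_1$ equals the original $\Pi_m$.

It remains to link trees with the same $\Pi_1$, which we do as in [1]. The classes of nodes not separated by $\Pi_1$ each consist of an internal node and its leaves. Two classes are joined, through their internal nodes, exactly when a single split of $\Pi_1$ separates them. Trees with the same $\Pi_1$ therefore differ only in which node of each class is internal, and leaf exchanges link them. ∎

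### A.3 Proof of Theorem 1 and of completeness in Theorems 5 and 6

**Theorem 1.** By Lemma 2, break $B$ into parts of at most $2k$ nodes. Number the nodes of each part consecutively. Assign the changed entry between the $i$th node of $B_1$ and the $j$th node of $B_2$ to $E$ if $i+j$ is even, and to $E'$ otherwise. Both matrices have at most $k$ nonzero entries per row. Now (5) gives (a), and Lemma 3 gives (b).

**Theorem 6.** If $2\le|B|\le2k$, break $B$ into parts of at most $k$ nodes, and take $E=0$. Then $-E'$ is $k$-sparse, and it is reinforcing for $\Sigma'$ by (6). Apply Lemma 3.

**Theorem 5.** Break $B=\{v,x\}$ into two leaves of $u$, and then exchange $v$ with $u$. The only changed off-diagonal entry is at $vx$, which is an edge of the resulting tree. With $E=0$, the matrix $-E'$ is reinforcing by (6). Undoing the leaf exchange is one more confusion, so Lemma 3 applies with $m=2$. ∎

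### A.4 Proof of Theorem 3

**(a)** A tree that is not a star has a branch $B$ that hangs from an internal node $u$ and consists of its root $v$ and a nonempty set $L$ of leaves attached to $v$. Such a branch lies at the end of any longest path.

The sets $\{v\}$ and $L$ are realizable by rules 1 and 3. Breaking $B$ into them changes off-diagonal entries only on edges of the original tree, so (5) applies with $E'=0$. Now $v$ is a leaf of $u$, and $L$ is a star centered at its own root.

Repeat this until all of $B$ consists of leaves of $u$. The number of internal nodes has then dropped by one. Hence every tree is linked to a star, and any two stars differ by a leaf exchange.

**(b)** Let $B$ have root $v$ and hang from $u$, and let $w$ be the other neighbor of $u$. Let $o$ be the center of the spider. Call the components left by removing $o$ its *legs*. Let $U$ be the leg containing $v$, with $U=\emptyset$ if $v=o$.

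Delete all legs other than $U$, and marginalize $u$. Multiply the variable $X_o$ by $\Sigma^*_{uw}/\Sigma^*_{ow}$ and rename it $u$. Attach each $x\in B\setminus U$, including $x=o$, to this new node as a leaf:

$$X'_x=(\Sigma^*_{xo}/\Sigma^*_{oo})X_o+\text{an independent increment}.$$

The new $u$ has the correct covariance with every other node outside $B$, since the relevant paths go through $w$. Each new leaf has the correct covariance with every node other than $u$ from which $o$ separated it. So the only off-diagonal entries that can change are:

- pairs within a leg, which are edges of $T^*$;
- the pair $uv$, which is an edge of $T^*$;
- pairs $ux$ with $x\in B\setminus U$, which are edges of the new tree;
- the pair $uv'$, if $U=\{v,v'\}$.

In the last case, if $v'$ was adjacent to $o$, then $uv'$ is an edge of the new tree. Otherwise $v'$ is a leaf of $v$, and a leaf exchange makes $uv'$ an edge.

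Every changed entry is now an edge of one of the two trees, so (5) applies. In the new tree, $o$ is a leaf attached to $u\notin B$. Thus $B$ is disconnected there, and its split is lost. ∎

## Appendix B: Proof of Theorem 4

### B.1 The split has a certificate

Let $a_0b_0$ be the edge of the split, and use the natural vector. Since $B$ is not a short spider, removing a centroid of $B$ leaves a component with between $3$ and $|B|/2$ nodes. So some edge $f$ inside $B$ divides it into subtrees $Y_0\ni b_0$ and $Y_1$, each with at least three nodes. The same holds for $A$. As $a_0b_0$ is the only cross pair that can be corrupted, (C1) follows.

By (2), $\Gamma_B$ contains all pairs between $Y_0$ and $Y_1$ except possibly $f$. A complete bipartite graph with both parts of size at least three stays 2-connected when one edge is removed. This gives (C2).

For (C3), pick nonadjacent $y_1,y_2\in Y_1$. By (2), $h(x,y_i)<h(y_1,y_2)$ whenever $x\in Y_0$ and $xy_i\ne f$. Suppose $h$ is flat on $B\setminus\{b_0\}$.

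Choose $x\in Y_0\setminus\{b_0\}$ that is not an endpoint of $f$. Then $\alpha_x<\alpha_{y_1}$ and $\alpha_x<\alpha_{y_2}$, so $x$ is the node at which $\alpha$ differs from its constant value. Any other $x'\in Y_0\setminus\{b_0\}$ is nonadjacent to at least one $y_i$. This gives $\alpha_{x'}<\alpha_{y_{3-i}}$, a contradiction. The argument for $A$ is the same.

### B.2 A certificate forces the split

Let $T'$ be feasible, and suppose it lacks the certified split. From now on, paths, hulls and adjacency refer to $T'$. Equation (3) holds for every nonadjacent pair.

**Step 1. Each $x\in A$ is nonadjacent to some node of $B\setminus\{b_0\}$. Likewise, each $y\in B$ is nonadjacent to some node of $A\setminus\{a_0\}$.**

Suppose $x$ is adjacent to all of $W=B\setminus\{b_0\}$, and take $x$ as the base point. Pairs in $W$ are nonadjacent and pass through $x$, so $h(y,y')=-\psi_y-\psi_{y'}$ on $W$.

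Fix $a\in A\setminus\{x\}$. Its component in $T'-x$ contains at most one node of $W$. For every other $y\in W$, (3) and (C1) give $\psi_y=-\psi_a$. So $h$ is flat on $W$, contrary to (C3).

Note that the pairs supplied by this step have $h=0$. For any base point, they satisfy $\psi_x+\psi_y=g(x,y)\ge0$.

**Step 2. The two hulls share an edge.**

Otherwise they share exactly one node $z$. Assume $z\in A$, and take it as the base point. All pairs between $A\setminus\{z\}$ and $B$ pass through $z$ and are nonadjacent. With $a_0b_0$ left out, they still form a connected bipartite graph. So by (3) there is a number $t$ with $\psi=t$ on $A\setminus\{z\}$ and $\psi=-t$ on $B$.

Lemma 1 and (3) give an edge of $\Gamma_B$ whose $\psi$ values have negative sum. Hence $t>0$. They also give such an edge of $\Gamma_A$, which must then contain $z$. So $\psi_z<-t$. Now $\psi_z+\psi_y<0$ for all $y\in B$, contradicting Step 1.

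**Step 3. Every edge in both hulls cuts off a single node of $A$ or a single node of $B$.**

Let $e$ be such an edge, and take its midpoint as the base point. Number its sides 1 and 2. They divide $A$ and $B$ into four nonempty sets $A_1,A_2,B_1,B_2$. Call the pairs $e$ and $a_0b_0$ *exceptional*.

Consider a nonexceptional pair with one node on each side of $e$. By (3), its $\psi$ values sum to zero if it is a cross pair. They have negative sum if it is an edge of $\Gamma_A$ or $\Gamma_B$. Adding four values in two ways gives the following.

> **(∗)** Suppose $a_i\in A_i$ and $b_i\in B_i$, with $a_1a_2\in\Gamma_A$ and $b_1b_2\in\Gamma_B$. Then one of $a_1a_2$, $b_1b_2$, $a_1b_2$, $a_2b_1$ is exceptional.

Suppose all four sets have at least two nodes. Then $\Gamma_A$ has two disjoint edges between $A_1$ and $A_2$. Otherwise, by König's theorem, one node would cover all such edges and be a cut node. The same holds for $\Gamma_B$.

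These edges give four choices in (∗). The pair $a_0b_0$ occurs in at most one of them, and $e$ in at most two. This is a contradiction.

**Step 4. An extremal choice makes $\psi$ constant on $A_2$ and on $B_1$.**

We may rename $A\leftrightarrow B$ and $1\leftrightarrow2$. Among all edges in both hulls and all namings for which $A_1$ is a single node $x$, choose one with $|A_1\cup B_1|$ as large as possible. We claim that the choice can be made so that, for some $t$,

$$\psi=t\ \text{ on }A_2,\qquad \psi=-t\ \text{ on }B_1.\tag{7}$$

It suffices that the nonexceptional pairs between $A_2$ and $B_1$ form a connected graph. Since $|A_2|\ge5$, some node of $A_2$ is joined to all of $B_1$ in this graph. So connectivity can fail only if some $a\in A_2$ forms an exceptional pair with every node of $B_1$. In that case $|B_1|\le2$.

- Suppose $|B_1|=2$. Then both exceptional pairs join $a$ to $B_1$. Take a $\Gamma_A$-neighbor $a_2\neq a$ of $x$, and any edge of $\Gamma_B$ between $B_1$ and $B_2$. This contradicts (∗).
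- Suppose $B_1=\{y\}$ and some pair $xb$ with $b\in B_2$ is exceptional. Then the exceptional pairs are $ay$ and $xb$. Take a $\Gamma_A$-neighbor $a_2\ne a$ of $x$ and a $\Gamma_B$-neighbor $b_2\neq b$ of $y$. This contradicts (∗).
- Suppose $B_1=\{y\}$ and no such pair $xb$ is exceptional. Rename $A\leftrightarrow B$. The choice is still extremal, and (7) now holds.

**Step 5. The extremal choice can be improved.**

Let $w$ be the endpoint of $e$ on side 2, and let $\ell>0$ be the length of $e$. Pairs on side 2 have $g\ge\ell$, with equality exactly when they pass through $w$.

By (C2), each of $\Gamma_A$ and $\Gamma_B$ has at least two edges between the sides of $e$. So each has a nonexceptional one. By (7), $\psi_x<-t$, and some $b\in B_2$ has $\psi_b<t$.

Apply Step 1 to $b$, obtaining a node $a\in A$. It is not $x$, because $\psi_x+\psi_b<0$. Hence $a\in A_2$, and

$$0<\ell\le g(a,b)=t+\psi_b<2t.$$

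Apply Step 1 to $x$, obtaining $y\in B\setminus\{b_0\}$ with $\psi_y\ge-\psi_x>t$. Since $t>0$, equation (7) shows that $y\in B_2$.

Form a graph $\Gamma$ on $W=A_2\cup\{y\}$ by joining $y$ to every node of the connected graph $\Gamma_A-x$. This graph is 2-connected. On each of its edges, the left side of (3) exceeds $2t$. So every edge of $\Gamma$ that is not an edge of $T'$ has $g>\ell$, and does not pass through $w$. By Lemma 1, $w$ is not in the hull of $W$.

Therefore $W$ lies in a single component $C$ of $T'-w$, and $C$ is contained in side 2. Consider the edge from $w$ to $C$. One of its sides contains $A_2$ and $y$. The other contains $x$, $B_1$ and $w$. So this edge lies in both hulls, cuts off the single node $x$ of $A$, and has a strictly larger side containing $x$. This contradicts the choice in Step 4. ∎

## Appendix C: The Candidate Rows

Let $uv$ be an edge of $T^*$ whose split must be found, with $u\in A$ and $v\in B$. In each model we describe a search that includes $c^u$ among its results. Candidates that are undefined, infinite or not positive are discarded.

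Put $\beta_x=|\Sigma^*_{xu}|/\Sigma^*_{uu}$. By (1),

$$|\Sigma^*_{xy}|/|\Sigma^*_{uy}|\ge\beta_x,\quad\text{with equality if }xy\text{ passes through }u.\tag{8}$$

For $x\neq u$, let $r^j_x$ be the $j$th smallest of the observed ratios $|\Sigma^o_{xy}|/|\Sigma^o_{uy}|$ over $y\notin\{x,u\}$. A zero denominator gives $+\infty$.

**Sparse noise.** At least $4k$ of these $y$ give equality in (8). They include all of $B$ if $x\in A$, and all of $A\setminus\{u\}$ if $x\in B$.

Let $i\le k$ count the nodes $y\neq u$ with $|\Sigma^o_{uy}|>|\Sigma^*_{uy}|$. At most $k+i$ observed ratios are below $\beta_x$. At least $4k-k-(k-i)=2k+i$ are at most $\beta_x$. Hence $r^j_x=\beta_x$ for all $x\ne u$ whenever $k+i<j\le2k+i$. This range contains $2k$ if $i=0$, and $2k+1$ otherwise.

For that $j$, the median of $|\Sigma^o_{xu}|/r_x^j$ over $x\neq u$ is $\Sigma^*_{uu}$. This determines $c^u=\sqrt{\Sigma^*_{uu}}\,\beta$, where $\beta_u=1$. Trying every $u$ and both values of $j$ gives at most $2n$ vectors in $O(n^3)$ time.

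**Reinforcing sparse noise.** Take $j=k+1$. A ratio can fall below $\beta_x$ only if $uy$ is corrupted, so $r_x^j\ge\beta_x$. Equality holds if at least $k+1$ uncorrupted pairs $xy$ with $y\ne u$ pass through $u$. This is the case when $x\in A\setminus\{u\}$, and when $x\in B$ and $xu$ is corrupted.

Also $|\Sigma^o_{xu}|\ge|\Sigma^*_{xu}|$, with equality if $xu$ is uncorrupted. Therefore, for all $x\ne u$,

$$|\Sigma^*_{xu}|=\min\{\Sigma^*_{uu}\,r^j_x,\ |\Sigma^o_{xu}|\}.$$

Some $a\in A\setminus\{u\}$ has $au$ uncorrupted, and then $\Sigma^*_{uu}=|\Sigma^o_{au}|/r^j_a$. We try all $u$ and $a$.

**Edge noise, reinforcing or not.** Here $|A|,|B|\ge3$. Let $a\in A$ be a node with the most edges on its path to $u$. It is a leaf of $T^*$, and we call its neighbor $a^+$. Let $b\in B$ be a leaf of $T^*$, with neighbor $b^+$.

If $a^+\ne u$, put $p=u$. Otherwise $A$ is a star centered at $u$, and we let $p$ be another of its leaves. The pairs $ab$, $ap$ and $bp$ are not edges and pass through $u$. Hence

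$$(c^u_a)^2=\frac{|\Sigma^o_{ab}\Sigma^o_{ap}|}{|\Sigma^o_{bp}|},\qquad c^u_b=\frac{|\Sigma^o_{ab}|}{c^u_a}.$$

For $x\notin\{a,a^+,b,b^+\}$, both $xa$ and $xb$ are uncorrupted, and at least one passes through $u$. By (8),

$$c^u_x=\min\{|\Sigma^o_{xa}|/c^u_a,\ |\Sigma^o_{xb}|/c^u_b\}.$$

For $x=b^+$ the first term alone is exact, and for $x=a^+$ the second is. We try all choices of $(a,a^+,b,b^+,p)$. ∎

## Appendix D: Proof of Theorem 8

Given a graph $G$ and a partition of its vertices, a *disagreement* is an edge between two classes or a non-edge within a class. Puleo and Milenkovic [9] proved that it is NP-hard to decide, given $G$ and $k$, whether some partition has at most $k$ disagreements at every vertex.

Add a set $W$ of $3k+1$ new nodes to the vertices of $G$, giving $n$ nodes in all. Let $\Sigma^o$ equal $2$ on the edges of $G$, $1$ on all other pairs, and $2n+3$ on the diagonal. It is positive definite by diagonal dominance.

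Suppose a suitable partition exists. Give one node of $W$ variance 1. Attach to it the rest of $W$ and one representative of each class, and attach the other vertices to their representatives. Let each variable equal its parent plus an independent standard Gaussian. Then off-diagonal covariances are 2 within classes and 1 elsewhere, and variances are at most 3. The remainder $\Sigma^o-\Sigma$ is $k$-sparse and diagonally dominant, so this tree is feasible.

Conversely, let $\Sigma^o=\Sigma+R$ be an allowed decomposition. For any three vertices $x,y,z$ of $G$, some $w\in W$ forms no corrupted pair with them. Thus $\Sigma_{xw}=\Sigma_{yw}=\Sigma_{zw}=1$. By (1) and the four-point condition for tree metrics, the two smallest of

$$|\Sigma_{xy}\Sigma_{zw}|,\qquad|\Sigma_{xz}\Sigma_{yw}|,\qquad|\Sigma_{yz}\Sigma_{xw}|$$

are equal. Hence "$x=y$ or $|\Sigma_{xy}|>1$" is an equivalence relation on the vertices of $G$. Each of its disagreements is a corrupted pair, so there are at most $k$ at every vertex. ∎
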